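# Economic Model Predictive Control under arbitrarily changing prices: a critical weight on the state increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers constrained nonlinear plants whose economic cost may change arbitrarily at every step and whose state increments are charged with a fixed weight. Costs are counted in excess of the current steady-state optimum. Under Lipschitz, error-bound and stabilizability assumptions, it is shown that above a finite critical weight a controller without any forecast stays within a constant factor, plus a constant, of the optimum computed with full knowledge of the future. This holds for finitely many prices, for convex steady-state problems, for smooth nonconvex ones with nondegenerate global minimizers, and for finite-dimensional families of analytic costs when the steady states form an arc. It can fail for polynomial costs with two inputs. When the steady optimum is unique, interior and nondegenerate, the bound is achieved by a simple formulation without terminal constraint that penalizes increments with the exponent 3/2. In that case, under local controllability, dissipativity and sensitivity conditions, the critical weight is sharp: at any smaller positive weight, no deterministic controller with a finite forecast achieves such a bound.

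## 1 Introduction

Economic Model Predictive Control (EMPC) optimizes an operating cost directly over the predicted motion of a plant. It competes with the two-layer architecture, in which a static optimizer selects a steady pair and a regulator tracks it. For a fixed cost, dissipativity theory explains when steady operation is optimal and when the closed loop finds it [6, 15].

Alamir and Pannocchia [1] proposed adding the norm of the state increment to the economic cost. Their aims were to limit movement, to dispense with dissipativity and terminal constraints, and to avoid computing the optimal steady pair. The last aim matters most when prices keep changing, a case that their analysis does not address. Convergence is then no longer the relevant property. The question is whether the total of economic loss and movement is comparable to the least possible total, on every price signal.

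Guarantees for changing costs in EMPC fall mostly into two groups. Schemes with artificial references remain feasible under unpredictable changes, but their performance bounds concern a cost that stops changing [7, 12]. Time-varying turnpike theory covers persistent changes, but requires a forecast and a turnpike property along the time-varying optimum [11].

Constant-factor comparisons with a clairvoyant optimum come from online optimization. They are known for finite decision sets [3], for convex costs [2, 5, 17], and for nonconvex costs that dominate the cost of moving to their minimizer [14]. When movement is charged by a norm, this last condition fails at every smooth interior minimum. The control results [9, 18] concern linear plants with quadratic or strongly convex costs.

The present contribution obtains such a comparison for nonlinear constrained plants and nonconvex economic costs. Under Assumptions 1–3 below, the following is proved.

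- There is a finite critical increment weight $\alpha^\star$. Above it, a constant factor is achievable on the plant exactly when it is achievable in a static problem posed on the steady pairs. A finite forecast does not affect whether it is achievable.
- The factor is achievable in the four cases of Assumption 4. One of them allows arbitrarily degenerate minima and covers the reactor studied in [1].
- For a unique, interior, nondegenerate optimum, a single MPC problem achieves it, with no forecast, no terminal constraint and no precomputed optimum.
- In that case, under Assumption 6, no deterministic controller with a finite forecast achieves it for $0<\alpha<\alpha^\star$.

Section 2 states the problem and Section 3 lists the assumptions. Section 4 contains the proofs and the main result. Section 5 gives examples, including those that show the limits of the result.

## 2 Problem statement and notation

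Consider the dynamics
$$x^+=f(z),\qquad z=(x,u)\in\mathbb D\subset\mathbb R^n\times\mathbb R^m .$$
Let $\mathbb X$ be the projection of $\mathbb D$ on the states. A *trajectory* is a sequence $\mathbf z=(z_t)$ in $\mathbb D$ with $x_{t+1}=f(z_t)$. Norms are Euclidean. The increment and the set of steady pairs are
$$\Delta(z):=\|f(z)-x\|,\qquad \mathcal Z:=\{z\in\mathbb D\mid \Delta(z)=0\}.$$
The state component of a pair $w$ is written $x_w$.

The economic cost $\ell_\theta$ depends on a *price* $\theta$ in a set $\Theta$. As in [1], it is normalized by its best steady value:
$$g_\theta:=\ell_\theta-\min_{\mathcal Z}\ell_\theta .$$
This function is nonnegative on $\mathcal Z$ and may be negative elsewhere. For a price sequence $(\theta_t)$, write $g_t:=g_{\theta_t}$ and
$$J_T^\alpha(\mathbf z):=\sum_{t=0}^{T-1}\big[g_t(z_t)+\alpha\Delta(z_t)\big].$$
The *clairvoyant cost* $J_T^{\alpha,\star}$ is the minimum of $J_T^\alpha$ over all trajectories, with free initial state.

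**Definition 1 (Competitive controller).** A controller with preview $H\ge0$ chooses an admissible $u_t$ as a deterministic function of $x_0$ and $\theta_0,\dots,\theta_{t+H}$. It is *competitive at the weight $\alpha$*, with ratio $C$, if there is $b$ such that its closed loop satisfies
$$J_T^\alpha(\mathbf z)\le C\max\{J_T^{\alpha,\star},0\}+b \tag{1}$$
for all $x_0\in\mathbb X$, all price sequences and all $T$.

The positive part in (1) prevents the property from failing merely because the clairvoyant cost is negative.

**Definition 2 (Critical weight).** $\alpha^\star$ is the infimum of the weights $\alpha\ge0$ for which $J_T^{\alpha,\star}$ is bounded below, uniformly in $T$ and in the prices.

A static problem is also needed. Let $Y$ be compact, and let $g_0,g_1,\dots$ be drawn from a given family of continuous nonnegative functions on $Y$, called *tasks*. For a sequence $\mathbf w$ in $Y$, put
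$$S_T(\mathbf w):=\sum_{t=0}^{T-1}g_t(w_t)+\sum_{t=1}^{T-1}\|w_t-w_{t-1}\| .$$
A *rule* chooses $w_t\in Y$ deterministically from the data revealed up to time $t$. It is *$(C,b)$-competitive against $U\subset Y$* if
$$S_T(\mathbf w)\le C\,S_T(\mathbf y)+b$$
for all task sequences, all $T$ and all sequences $\mathbf y$ in $U$. It is *competitive* if this holds with $U=Y$ for some constants. A *steady-state rule* is a rule for $Y=\mathcal Z$ and the tasks $g_\theta$. In that case $S_T^\star:=\min_{\mathbf y}S_T(\mathbf y)$.

Finally, the proposed MPC formulation is
$$\min_{w\in\mathcal Z,\ \boldsymbol\zeta}\ \ \gamma\,\ell_{\theta_t}(w)+\|w-w_{t-1}\|^{3/2}+\varepsilon\sum_{k=0}^{N-1}\|\zeta_k-w\|^2 , \tag{2}$$
where $\boldsymbol\zeta$ is a trajectory starting at $x_t$ and $w_{-1}\in\mathcal Z$ is arbitrary. A global minimizer is selected, its first input is applied, and its $w$ is stored as $w_t$. No constraint links the final predicted state to $w$.

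Artificial steady pairs come from tracking MPC [13, 19]. The specific feature of (2) is the exponent $3/2$.

## 3 Working assumptions

The first three assumptions hold throughout.

**Assumption 1 (Lipschitz data).** $\mathbb D$ is compact, $f(\mathbb D)\subset\mathbb X$ and $\mathcal Z\ne\emptyset$. The maps $f$ and $\ell_\theta$, $\theta\in\Theta$, have a common Lipschitz constant $L$ on $\mathbb D$.

**Assumption 2 (Error bounds).** There is $\kappa$ such that, for all $z,z'\in\mathbb D$,
$$\|z-z'\|\le\kappa\big(\|x-x'\|+\|f(z)-f(z')\|\big),\qquad d(z,\mathcal Z)\le\kappa\Delta(z).$$

The first inequality says that every input acts on the state. The second implies the stationarity condition of [1, Assumption 3] for all prices at once.

**Assumption 3 (Stabilizability).** There is $\Gamma\ge1$ such that, for all $x\in\mathbb X$ and $w\in\mathcal Z$, some trajectory starting at $x$ satisfies $\sum_{k\ge0}\|z_k-w\|^2\le\Gamma\|x-x_w\|^2$.

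Exact reachability is not required. Suppose that $\mathbb D=\mathbb X\times\mathbb U$ and that the maps $f(\cdot,u)$ are uniform contractions in some norm. Holding the input constant then gives both Assumption 3 and the second inequality of Assumption 2.

The remaining assumptions are used only where stated.

**Assumption 4 (Structure of the steady-state problem).** At least one of the following holds.

1. $\Theta$ is finite.
2. $\mathcal Z$ is convex and every $\ell_\theta$ is convex on it.
3. $\Theta$ is a compact subset of a Euclidean space, and $f$ and $(\theta,z)\mapsto\ell_\theta(z)$ are $C^2$ on the whole space. Near each global minimizer of each $\ell_\theta$ on $\mathcal Z$, the set $\mathbb D$ is given by finitely many $C^2$ inequalities. At each such minimizer, the active constraints, including $f(z)=x$, have independent gradients, and the strong second-order sufficient condition holds.
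4. $\mathcal Z=\phi([0,1])$ with $\phi$ bi-Lipschitz, and all $\ell_\theta\circ\phi$ belong to one finite-dimensional space of functions that are real-analytic on a neighborhood of $[0,1]$.

Case 3 allows several global minimizers, jumps between them and changes of active set. Case 4 is meant for single-input plants with costs linear in the prices. It allows minima to merge and split in any way.

**Assumption 5 (Regular optimum).** Case 3 holds, and each $\ell_\theta$ has a unique minimizer $v_\theta$ on $\mathcal Z$, which is interior to $\mathbb D$.

By the implicit function theorem, $v_\theta$ and its multiplier are then $C^1$ functions of $\theta$.

**Assumption 6 (Local conditions for the converse).** Assumption 5 holds, and there is an interior price $\theta^\circ$ such that:

1. the derivative of $\theta\mapsto v_\theta$ at $\theta^\circ$ is nonzero;
2. the linearization of $f$ at $v_{\theta^\circ}$ is controllable;
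3. for $\theta$ near $\theta^\circ$ there are Lipschitz functions $\lambda_\theta$ with $g_\theta(z)\ge\lambda_\theta(f(z))-\lambda_\theta(x)$ on $\mathbb D$, and the Lipschitz constant of $\lambda_\theta-\lambda_{\theta^\circ}$ tends to $0$ as $\theta\to\theta^\circ$.

The last item is dissipativity at frozen prices. It holds, for instance, under the strong duality condition of [6].

## 4 Closed-loop analysis

The first two lemmas compare the plant with the static problem.

**Lemma 1 (Lower bound by steady pairs).** *One has $\alpha^\star\le\kappa L$. For each $\alpha>\alpha^\star$ there are $c>0$ and $b$ such that, for all prices, all trajectories and all $T$,*
$$J_T^\alpha(\mathbf z)\ge c\Big[S_T(\mathbf w)+\sum_{t<T}\Delta(z_t)\Big]-b, \tag{3}$$
*where $w_t$ is a point of $\mathcal Z$ nearest to $z_t$. One can take $1/c=O(1/(\alpha-\alpha^\star))$ as $\alpha\downarrow\alpha^\star$.*

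PROOF. Write $\Delta_t=\Delta(z_t)$. Assumption 2 gives
$$0\le g_t(w_t)\le g_t(z_t)+\kappa L\Delta_t,$$
which proves $\alpha^\star\le\kappa L$. It also gives $\|z_t-z_{t-1}\|\le\kappa(\Delta_{t-1}+\Delta_t)$, and hence $\|w_t-w_{t-1}\|\le2\kappa(\Delta_{t-1}+\Delta_t)$. The bracket in (3) is therefore at most $J_T^\beta(\mathbf z)$, where $\beta:=\max\{\alpha,\kappa(L+4)+1\}$.

Set $\alpha'=(\alpha+\alpha^\star)/2$ and $c=(\alpha-\alpha')/(\beta-\alpha')\in(0,1]$. Then $J_T^\alpha=cJ_T^\beta+(1-c)J_T^{\alpha'}$, and the last term is bounded below. □

Let $V(x,w)$ be the minimum of $\sum_{k<N}\|\zeta_k-w\|^2$ over trajectories starting at $x$. The contraction estimate in the next proof is a standard one [10].

**Lemma 2 (Tracking).** *Fix $N\ge2\Gamma^2+1$. Let $\mathbf w$ be any sequence in $\mathcal Z$, let $z_t$ be the first pair of a minimizer for $V(x_t,w_t)$, and put $e_t=V(x_t,w_t)^{1/2}$. With $\rho=(1-1/(2\Gamma))^{1/2}$,*
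$$\|z_t-w_t\|\le e_t,\qquad e_t\le\rho e_{t-1}+\sqrt N\,\|w_t-w_{t-1}\|. \tag{4}$$
*There is $K$, independent of $\mathbf w$, $x_0$, $T$ and the prices, such that for all $\alpha\ge0$*
$$\sum_{t<T}e_t\le K\big(1+S_T(\mathbf w)\big),\qquad J_T^\alpha(\mathbf z)\le K(1+\alpha)\big(1+S_T(\mathbf w)\big). \tag{5}$$

PROOF. Let $\boldsymbol\zeta$ attain $V=V(x,w)$. Assumption 3 gives $\|\zeta_0-w\|^2\ge V/\Gamma$. Some $k\in\{1,\dots,N-1\}$ satisfies $\|\zeta_k-w\|^2\le V/(N-1)$. Following $\zeta_1,\dots,\zeta_{k-1}$ and then the trajectory of Assumption 3 yields
$$V(f(\zeta_0),w)\le\Big(1-\frac1\Gamma+\frac{\Gamma}{N-1}\Big)V\le\rho^2V .$$
The function $V(x,\cdot)^{1/2}$ is $\sqrt N$-Lipschitz, which proves (4). Summing (4) gives the first bound in (5). The second follows from
$$g_t(z_t)+\alpha\Delta(z_t)\le g_t(w_t)+\big(L+\alpha(1+L)\big)e_t .\qquad\square$$

**Corollary 1 (Separation).** *For $\alpha>\alpha^\star$, the following are equivalent:*

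*(i) some controller with finite preview is competitive at $\alpha$;*

*(ii) there is a competitive steady-state rule;*

*(iii) one controller with preview $0$ is competitive at every weight above $\alpha^\star$.*

PROOF. Assume (ii) and track the rule as in Lemma 2. By (5), the closed-loop cost is at most a constant times $(1+\alpha)(1+S_T^\star)$. Lemma 1 gives
$$S_T^\star\le(J_T^{\alpha,\star}+b)/c, \tag{6}$$
which proves (iii). Clearly (iii) implies (i).

Assume (i), with preview $H$. Lemma 2 gives $J_T^{\alpha,\star}\le K(1+\alpha)(1+S_T^\star)$. By (1) and (3), the steady pairs $w_t$ nearest to a simulated closed loop satisfy $S_T(\mathbf w)\le C'(1+S_T^\star)$ for a constant $C'$.

The delayed sequence $w_{t-H}$, completed by a fixed pair for $t<H$, is a rule. Since
$$g_t(w_{t-H})\le g_t(w_t)+L\sum_{j=t-H+1}^{t}\|w_j-w_{j-1}\|,$$
its cost is at most $(1+LH)S_T(\mathbf w)$ plus a constant. □

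Competitive rules are constructed next. The first tool adapts the phase argument for metrical task systems [3].

**Lemma 3 (Patching).** *Let $Y$ have diameter at most $D$, and let $r>0$. Suppose that every subset of $Y$ of diameter at most $r$ lies in one of $U_1,\dots,U_j\subset Y$, and that there is a $(C,b)$-competitive rule against each $U_i$. Then there is a $(1+b'/r,\,b')$-competitive rule against $Y$, where*
$$b'=j(b+Cr)+(j+1)D .$$

PROOF. Work in phases, restarting all $j$ rules at the beginning of each phase. Call a rule *alive* if its cost in the phase, including the current step, is at most $b+Cr$. Follow the alive rule of least index. At the first time $t$ when none is alive, output a minimizer of $g_t$ and end the phase.

A completed phase costs at most $b'+\min_Yg_t$, including the move into it. An unfinished phase costs at most $b'$.

Consider any sequence $\mathbf y$ during a completed phase. If it travels more than $r$, it pays more than $r$. Otherwise it stays in some $U_i$. Since rule $i$ has paid more than $b+Cr$, the sequence again pays more than $r$. It also pays at least $\min_Yg_t$. Summing over the phases proves the claim. □

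The next lemma handles degenerate nonconvex costs. Its induction is in the spirit of layered graph traversal [8], and its changes of scale are in the spirit of [4].

**Lemma 4 (Polynomial tasks on a line).** *For every $k$ there is $C_k$ with the following property. On any compact interval $I$, the tasks $|P|$, where $P$ is a complex polynomial of degree at most $k$, admit a $(C_k,C_k|I|)$-competitive rule.*

PROOF. For $k=0$, or $|I|=0$, a constant rule works. Let $k\ge1$, assume the claim for $k-1$, and put $\eta=1/24$.

*Step 1: two kinds of tasks.* Given $a\in I$ and $R>0$, let $W=I\cap[a-R,a+R]$. Call $|P|$ *narrow* if $P$ has degree $k$ and all its roots lie within $\eta R$ of some $c\in W$. Fix such a *center* $c$. Define the *weight* $\omega$ as $R^k$ times the modulus of the leading coefficient. Then
$$|P|\le3^k\omega\ \text{ on }W,\qquad |P(s)|\ge\eta^k\omega\ \text{ if }|s-c|\ge2\eta R. \tag{7}$$
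Call all other tasks *wide*.

Let $U\subset W$ be a closed interval of length at most $\eta R/2$, and let $c\in U$. A wide task either has degree below $k$ or has a root $s_1$ with $|s_1-c|>\eta R$. In the latter case, replacing the factor $s-s_1$ by $c-s_1$ changes $|P|$ on $U$ by a factor of at most $2$.

The induction hypothesis therefore applies on each such $U$. Lemma 3, with $r=\eta R/4$ and $D=2R$, gives an *auxiliary rule* on $W$ that is $(A,AR)$-competitive for wide tasks. The constant $A$ depends only on $k$.

*Step 2: the rule.* Start with any $a\in I$ and $R=|I|$, and work in epochs. In each epoch, restart and follow the auxiliary rule, feeding it the zero task in place of each narrow task. End the epoch at the first time $t$ when the total narrow weight reaches $R$ or the auxiliary cost exceeds $2AR$.

At this last step, output instead a point attaining
$$\nu:=\min_{s\in I}\big[g_t(s)+|s-a|\big].$$
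Then replace $(a,R)$ by $(a',R')$ as follows.

- *Zoom in.* If the narrow weight has reached $R$ and $\nu\le2R$, let $a'$ be a weighted median of the centers of the epoch, and let $R'=R/2$.
- *Zoom out.* Otherwise let $a'=a$ and $R'=\max\{2R,\nu\}$.

Charge each epoch for a path starting at $a$ and ending at $a'$. By (7), a completed epoch costs at most $(2A+3^k+3)R+2\nu$. This is at most a constant times $R'$, because $R\le2R'$ and $\nu\le4R'$. An unfinished epoch costs at most a constant times $R$.

*Step 3: a potential.* Let $\mathbf y$ be any sequence in $I$. Let $\sigma$ be its cost in a completed epoch, including the move into that epoch. Define
$$\Phi(a,R,y):=\max\{R,\ 8|y-a|-R\}.$$
Updating $y$ to its value at the last step of the epoch increases $\Phi$ by at most $8\sigma$. For this final $y$, we show that
$$\Phi(a',R',y)-\Phi(a,R,y)\le-R'/2+18\eta^{-k}\sigma. \tag{8}$$
The left side is at most $8|a'-a|+|R'-R|\le17R'$. So (8) holds if $\sigma\ge\eta^kR'$. Assume from now on that $\sigma<\eta^kR'$.

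When zooming in, $\mathbf y$ stays within $\eta R$ of $y$ during the epoch. Suppose that $|y-a'|>3\eta R$. By the median property, narrow tasks of total weight at least $R/2$ then have centers at distance at least $2\eta R$ from $\mathbf y$. By (7), $\sigma\ge\eta^kR/2$, a contradiction. Hence $|y-a'|\le3\eta R$ and $\Phi(a',R',y)=R/2$. Since $\Phi(a,R,y)\ge R$, (8) follows.

When zooming out, one has $|y-a|\ge R'/4$:

- If $\nu>2R$, this follows from $R'=\nu\le\sigma+|y-a|$.
- If $\nu\le2R$, the auxiliary cost has exceeded $2AR$. Had $\mathbf y$ stayed in $W$, this would force $\sigma>R$. So $\mathbf y$ visits the complement of $W$, and $|y-a|\ge R-\sigma\ge R'/4$.

Thus $\Phi(a',R',y)=8|y-a|-R'$, and the potential drops by at least $R'-R\ge R'/2$. This proves (8).

Initially $\Phi\le7|I|$. Summing (8) bounds both the sum of the radii $R'$ and the final potential by a constant times $|I|+S_T(\mathbf y)$. The final potential dominates the radius of the unfinished epoch. The cost bounds of Step 2 complete the induction. □

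The following published result is used for convex tasks.

**Theorem (Sellke [17]).** *For convex tasks $h_t:\mathbb R^d\to[0,\infty)$ and a given starting point, there is a deterministic online algorithm whose total of task values and movement is at most $d+1$ times that of any sequence with the same starting point.*

This yields a competitive rule for Lipschitz convex tasks on a compact convex set $Y$. Indeed, an $L_h$-Lipschitz task $h$ has the convex extension
$$\tilde h(s)=\min_{y\in Y}\big[h(y)+L_h\|s-y\|\big].$$
Projecting the output of the algorithm onto $Y$ increases neither $\tilde h$ nor the movement.

**Lemma 5 (Competitive steady-state rules).** *Under Assumption 4 there is a competitive steady-state rule.*

PROOF. By compactness and Lemma 3, it suffices to find, for each $w\in\mathcal Z$, a rule that is competitive against a neighborhood of $w$. Competitiveness is preserved by bi-Lipschitz changes of coordinates. It is also preserved when tasks are replaced by others within a fixed factor of them.

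*Case 1.* For $y$ near $w$, one has $g_\theta(w)\le2g_\theta(y)$ for all $\theta$. The constant rule $w$ works.

*Case 2.* Apply the theorem above.

*Case 3.* If $w$ is optimal for no price, then $\min_\theta g_\theta(w)>0$ and the constant rule works again. Otherwise, independence of the constraints gives a $C^2$ chart $\phi$, with $\phi(0)=w$, in which $\mathcal Z$ is locally a product of lines and half-lines. Let $Y_r$ be the part of this product in the closed ball of radius $r$.

Fix $\bar\theta$. If $g_{\bar\theta}(w)>0$, then for small $r$ and nearby $\theta$ the function $g_\theta\circ\phi$ is within a factor $2$ of a constant on $Y_r$.

If $g_{\bar\theta}(w)=0$, let $\mathcal I$ index the half-line coordinates with positive multiplier. The second-order condition says that the Hessian of $g_{\bar\theta}\circ\phi$ at $0$ is positive definite on $\{\xi_i=0,\ i\in\mathcal I\}$. Hence, for large $B$, small $r$ and nearby $\theta$, the function
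$$h_\theta(\xi):=g_\theta(\phi(\xi))+B\sum_{i\in\mathcal I}\xi_i^2$$
is convex on $Y_r$. After shrinking these neighborhoods, the derivatives $\partial_i(g_\theta\circ\phi)$, $i\in\mathcal I$, exceed some $\sigma>0$. Since $g_\theta\ge0$ on $\mathcal Z$, it follows that $g_\theta(\phi(\xi))\ge\sigma\sum_{i\in\mathcal I}\xi_i$. Thus $g_\theta\circ\phi\le h_\theta\le2g_\theta\circ\phi$ when $r\le\sigma/B$.

Compactness of $\Theta$ gives one radius that serves all prices. Apply the theorem above on $Y_r$.

*Case 4.* The functions $g_\theta\circ\phi$ lie in a finite-dimensional space of functions holomorphic near $[0,1]$. Fix $\bar g$ on the unit sphere of this space. Choose a small bounded convex complex neighborhood $\Omega$ of $[0,1]$ with no zero of $\bar g$ on its boundary.

By Rouché's theorem, each nearby $g$ has the same number of zeros in $\Omega$, and these stay away from $\partial\Omega$. Let $P$ be the monic polynomial with these zeros. Both $g/P$ and $P/g$ are holomorphic and uniformly bounded on $\partial\Omega$, hence on $[0,1]$.

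By compactness of the sphere and scaling, every task is within a fixed factor of some $|P|$ of bounded degree. Lemma 4 applies. □

The last lemma concerns formulation (2). Its exponent makes a small step comparable to the current economic loss, without using the optimal steady value. Balancing these two quantities, and using the distance to a comparator as a potential, are ideas of [2, 5].

**Lemma 6 (One step of the MPC).** *Let Assumption 5 hold and fix $N$. For each sufficiently large $\gamma$ there are $\Lambda$ and $K_1$, independent of $\varepsilon\in(0,1]$, such that the closed loop of (2) satisfies, for all $y\in\mathcal Z$,*
$$g_t(w_t)+\|w_t-w_{t-1}\|\le\Lambda\big(\|w_{t-1}-y\|-\|w_t-y\|\big)+K_1\big(g_t(y)+\varepsilon^2e_t^2\big). \tag{9}$$

PROOF. Taylor expansion of the Lagrangian and of the constraint $f(z)=x$, together with compactness and uniqueness, gives $0<\mu\le M$ and $r_0>0$ with the following properties. First,
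$$\mu\|w-v_\theta\|^2\le g_\theta(w)\le M\|w-v_\theta\|^2\qquad(w\in\mathcal Z). \tag{10}$$
Second, $\mathcal Z$ is a $C^2$ manifold near each of its points $w$ with $\|w-v_\theta\|\le r_0$. If $\Pi$ is the projection on its tangent space at $w$ and $G=\Pi\nabla\ell_\theta(w)$, then
$$\|G\|\le M\|w-v_\theta\|,\qquad\langle G,w-v_\theta\rangle\ge\mu\|w-v_\theta\|^2, \tag{11}$$
$$\|(I-\Pi)(w'-w)\|\le M\|w'-w\|^2\qquad(w'\in\mathcal Z). \tag{12}$$

Put $c_0=\mu/(8M)$ and $s_0=c_0/(4M)$. Write
$$v=v_{\theta_t},\qquad d=\|w_t-v\|,\qquad q=w_t-w_{t-1},\qquad s=\|q\|.$$
Comparing $w_t$ with $v$ in (2) gives $\gamma\mu d^2\le D^{3/2}+ND^2$, where $D$ is the diameter of $\mathbb D$. Choose $\gamma\ge1$ so large that $d\le\min\{r_0,s_0/8\}$ always holds.

The gradient in $w$ of the last term of (2) is a vector $\xi$ with $\|\xi\|\le2\varepsilon\sqrt N e_t$. It suffices to prove, for a constant $K_2$, that one of the following holds:

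- (A) $d^2+s\le K_2\big(g_t(y)+\|\xi\|^2\big)$;
- (B) $d^2\le K_2s$ and $\|w_{t-1}-y\|-\|w_t-y\|\ge c_0s/4$.

Indeed, $g_t(w_t)\le Md^2$, so a large $\Lambda$ gives (9) under (B). The difference of distances is always at least $-s$, so a large $K_1$ then gives (9) under (A).

*Large steps, $s\ge s_0$.* If $\|y-v\|>s_0/8$, then (A) follows from (10) and boundedness. Otherwise $\|w_t-y\|\le s/4$ and $\|w_{t-1}-y\|\ge3s/4$, which gives (B).

*Small steps, $s<s_0$.* Stationarity of (2) in $w$ reads
$$F:=\gamma G+\Pi\xi=-\tfrac32s^{-1/2}\,\Pi q,$$
with right side $0$ if $s=0$. By (12), $s/2\le\|\Pi q\|\le s$, so
$$\tfrac34\sqrt s\le\|F\|\le\tfrac32\sqrt s. \tag{13}$$
In particular, $s$ is at most a constant times $d^2+\|\xi\|^2$.

Fix $0<\eta\le\min\{1/2,M\}$ with $(M+2)\eta\le\mu/2$. If $\|y-v\|\ge\eta d$ or $\|\xi\|\ge\eta d$, then (A) follows from (10).

Otherwise $0<\|w_t-y\|\le2d$, and (11) gives
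$$\|F\|\le2\gamma Md,\qquad\langle F,w_t-y\rangle\ge\gamma\mu d^2/2 .$$
For the unit vector $a=(w_t-y)/\|w_t-y\|$ one obtains $\langle F,a\rangle\ge\gamma\mu d/4\ge c_0\|F\|$. By (13), $d^2$ is at most a constant times $s$. Moreover, $-\Pi q$ is a positive multiple of $F$, so
$$\|w_{t-1}-y\|-\|w_t-y\|\ge\langle a,-q\rangle\ge c_0s/2-Ms^2\ge c_0s/4 .$$
This is (B). □

The main result can now be proved.

**Proposition 1 (Main result).** *Let Assumptions 1–3 hold, so that $\alpha^\star\le\kappa L$.*

*(a) Under Assumption 4, one controller with preview $0$ is competitive at every $\alpha>\alpha^\star$. Its ratio is $O(1/(\alpha-\alpha^\star))$ as $\alpha\downarrow\alpha^\star$.*

*(b) Under Assumption 5, the MPC (2) is such a controller if $N\ge2\Gamma^2+1$, $\gamma$ is sufficiently large, and $\varepsilon>0$ is then sufficiently small.*

*(c) Under Assumption 6, no controller with finite preview is competitive at any $\alpha\in(0,\alpha^\star)$.*

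PROOF. *Part (a).* Combine Lemma 5 and Corollary 1. The ratio follows from (6) and the estimate of $c$ in Lemma 1.

*Part (b).* The trajectory selected in (2) attains $V(x_t,w_t)$, so Lemma 2 applies. Let $\mathbf y$ attain $S_T^\star$, and sum (9) with $y=y_t$. The distances telescope up to the movement of $\mathbf y$, giving
$$S_T(\mathbf w)\le(\Lambda+K_1)S_T^\star+\Lambda D+K_1\varepsilon^2\sum_{t<T}e_t^2 .$$
Since $e_t\le\sqrt ND$, (5) bounds the last term by $K_1K\sqrt ND\,\varepsilon^2(1+S_T(\mathbf w))$. Choose $\varepsilon$ so that this coefficient is at most $1/2$. Then $S_T(\mathbf w)$ is at most a constant times $1+S_T^\star$, and (5) and (6) conclude.

*Part (c).* Suppose that a controller with preview $H$ satisfies (1). We construct prices for which the clairvoyant cost is bounded while the closed-loop cost is arbitrarily large.

*Step 1: two close prices.* Take $\theta^\circ$ and a second price at a small distance $\delta$, in a direction where the derivative of $v_\theta$ is nonzero. For small $\delta$, both prices satisfy
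$$g_\theta(z)+\tfrac\alpha2\Delta(z)\ge\lambda_{\theta^\circ}(f(z))-\lambda_{\theta^\circ}(x). \tag{14}$$
Lemma 1 therefore applies at the weight $\alpha$ to this two-price family.

If either price is held forever after some history, the clairvoyant cost stays bounded above, by Lemma 2. So does the closed-loop cost, by (1). Applying (3) to the tail and using (10) shows that $z_t$ converges to the corresponding optimum.

Name the two prices *old* and *new*, in either order, with optima $v$ and $v'$. Put $E=g_{\rm new}-g_{\rm old}$. By smoothness and (10), there are $k_1,k_2>0$, independent of $\delta$, such that $E$ is $k_2\delta$-Lipschitz and
$$k_1\delta^2\le E(v)=g_{\rm new}(v)\le k_2\delta^2 .$$
Fix $\delta$ so small that both linearizations are controllable and
$$\frac{\alpha k_1\delta}{8\kappa k_2}-(H+1)k_2\delta^2\ge\frac{k_1\delta^2}{2}. \tag{15}$$

Below, $o(1)$ refers to a tolerance $\varrho\to0$. By local controllability, two states within $\varrho$ of $x_v$ can be joined in exactly $n$ steps by pairs within $o(1)$ of $v$. Such a connection costs $o(1)$ at the old price. The same holds for $v'$ and the new price.

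*Step 2: a round that wastes a fixed amount.* Note that $\theta_{t+H+1}$ may be chosen after $z_t$ is known. Say that the closed loop is *settled at $v$ from time $s$* if $z_s,\dots,z_{s+n+1}$ are within $\varrho$ of $v$ and are charged at its price.

Hold the old price until the closed loop is settled at $v$ from some time $s$. Put $\tau=s+n+H+2$, and use the new price at times $\tau,\dots,\tau+H$. This determines $z_\tau$. There are two cases.

*Late reaction: $E(z_\tau)\ge k_1\delta^2/2$.* Keep the new price until the closed loop is settled at $v'$ from some time $s'>\tau+H$. Modify its trajectory as follows:

- go from $x_s$ to $x_{s+n+1}$ in $n$ steps;
- use $z_{s+n+1},\dots,z_{s'-1}$, each one step earlier;
- go from $x_{s'}$ to $x_{s'+n-1}$ in $n$ steps.

The endpoints and the duration are unchanged. Among the shifted pairs only $z_\tau$ changes price. The saving is therefore $E(z_\tau)-o(1)$.

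*Early reaction: $E(z_\tau)<k_1\delta^2/2$.* Then $\|z_\tau-v\|\ge k_1\delta/(2k_2)$. Return to the old price at time $\tau+H+1$, and keep it until the closed loop is settled at $v$ from some time $s'>\tau+H$. Assumption 2 gives
$$\|z_\tau-v\|\le2\kappa\Big(\varrho+\sum_{s\le t<s'}\Delta(z_t)\Big).$$
Summing (14) shows that the closed loop pays at least $\alpha k_1\delta/(8\kappa k_2)-o(1)$ between $s$ and $s'+n$. A trajectory with the same endpoints can go to $v$, rest there until $s'$, and rejoin. It pays at most $(H+1)k_2\delta^2+o(1)$.

By (15), for a fixed small $\varrho$, either modification saves at least $k_1\delta^2/4$. Rounds can be repeated on disjoint time intervals, with the current price as the old one. After $j$ rounds, and at all later times,
$$J_T^\alpha(\mathbf z)\ge J_T^{\alpha,\star}+jk_1\delta^2/4. \tag{16}$$

*Step 3: the price sequence.* Fix $j$. Since $\alpha<\alpha^\star$, for every $B$ there is a finite price sequence with clairvoyant cost below $-B$. Begin with such a sequence and then play $j$ rounds.

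Each round has at most two price changes. Tracking $v_{\theta_t}$ as in Lemma 2 shows that the rounds add at most $K(1+\alpha)(1+2jD)$ to the clairvoyant cost. Choose $B$ larger than this, so that this cost is still negative after the rounds.

Finally, alternate the two prices at every step. Their optima differ, so the optimal static cost of this last part grows linearly. By Lemma 1, applied to this part, $J_T^{\alpha,\star}\to+\infty$.

Let $T$ be the first time after the rounds at which $J_T^{\alpha,\star}\ge0$. Every trajectory can be extended by one step, so $J_T^{\alpha,\star}\le K_0$, where $K_0$ bounds one stage cost. Now (1) and (16) give $jk_1\delta^2/4\le CK_0+b$. This is false for large $j$. □

### 4.1 Discussion on the critical weight

By the available-storage construction of Willems [20], $\alpha^\star$ is the infimum of the weights for which one bounded function $\lambda$ satisfies
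$$g_\theta(z)+\alpha\Delta(z)\ge\lambda(f(z))-\lambda(x)\qquad\text{for all }\theta\text{ and }z .$$
Indeed, such a $\lambda$ bounds the costs below. Conversely, one can take for $\lambda(x)$ the supremum of $-J_T^\alpha$ over $T\ge0$, prices and trajectories starting at $x$.

This weight can be positive even when every frozen problem is dissipative. Under Assumption 5, let $p_\theta$ be the multiplier, so that
$$g_\theta(z)=\langle p_\theta,f(z)-x\rangle+O(\|z-v_\theta\|^2).$$
Suppose that $\oint\langle p_\theta,dx_{v_\theta}\rangle\ne0$ along some closed $C^1$ curve of prices. Orient the curve so that the integral equals $-A<0$.

Traverse it repeatedly, with $j$ steps per lap, and track $v_{\theta_t}$ from its initial value. By (4), $e_t=O(1/j)$. Summation by parts shows that each lap has economic cost $-A+o(1)$ as $j\to\infty$. On a lap, $\sum\Delta=O(1)$ and $\sum\Delta^2=O(1/j)$.

Hence $\alpha^\star>0$. Moreover, no quadratic increment penalty, however large, makes the costs bounded below. The norm penalty of [1] does, by Lemma 1.

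The controllers of Proposition 1 also carry a guarantee when movement is free. Taking $\alpha=0$ in (5) bounds their excess economic cost by a constant times $1+S_T^\star$. The quantity $S_T^\star$ never exceeds the path length of the steady optima, which appears in regret bounds such as [16], and it can be much smaller. Under Assumption 5, optima that fluctuate within $\delta$ of a fixed steady pair give $S_T^\star\le M\delta^2T$, while their path length can be of order $\delta T$.

## 5 Illustrative examples

**The reactor.** The example of [1] is
$$\dot x_1=1-10^4x_1^2e^{-1/x_3}-400x_1e^{-0.55/x_3}-x_1,$$
$$\dot x_2=10^4x_1^2e^{-1/x_3}-x_2,\qquad\dot x_3=u-x_3,$$
with $u\in\mathbb U=[0.049,0.449]$. The box $\mathbb X=[0,1]\times[0,10^4]\times\mathbb U$ is invariant. In the order $(x_3,x_1,x_2)$, the Jacobian is triangular, with diagonal entries at most $-1$. The exactly sampled map is therefore a uniform contraction in a weighted $1$-norm. The input is a linear function of $x_3$ and $x_3^+$, so Assumptions 1–3 hold.

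The steady state is an analytic function of $u$. Thus Proposition 1(a) applies to every cost $\sum_i\theta_ih_i(z)$ with finitely many analytic $h_i$ and bounded prices. No convexity, uniqueness or dissipativity has to be checked.

**An exact threshold.** Let $x^+=u$, with $x$ and $u$ in the planar disc of radius $2$. Let $Q$ be the rotation by $\pi/2$, and take
$$\ell_\theta(z)=\|x-\theta\|^2+\langle Q\theta,u-x\rangle,\qquad\|\theta\|\le1 .$$
All six assumptions hold, with $\lambda_\theta(x)=\langle Q\theta,x\rangle$. Since $g_\theta\ge-\Delta$, one has $\alpha^\star\le1$.

If $x_t=\theta_t$ turns clockwise on the unit circle by an angle $\varphi$ per step, the stage cost is $-\sin\varphi+2\alpha\sin(\varphi/2)$. This is negative for $\alpha<1$ and small $\varphi$. Hence $\alpha^\star=1$. No forecast is needed for $\alpha>1$, and no finite forecast suffices for $0<\alpha<1$.

The restriction $\alpha>0$ in Proposition 1(c) is necessary. At $\alpha=0$ the total cost separates over the states $x_t$, and preview $1$ attains the clairvoyant cost up to a constant.

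**The exponent.** Let $x^+=u$ on $[-2,2]$, with $\ell_\theta=(x-\theta)^2$ and $|\theta|\le1$. Here $\alpha^\star=0$. Fix $\alpha>0$, and replace $3/2$ in (2) by an exponent $q\ge1$, with any $\gamma,\varepsilon>0$.

After the first step, the state moves toward $\theta_t$ without overshoot. For $q>1$, the step $s$ and the distance $d=|x_t-\theta_t|$ satisfy
$$2\gamma d=2(\gamma+\varepsilon)s+2^{q/2}q\,s^{q-1}.$$
So $s$ is of order $d^r$ for small $d$, where $r=\max\{1,1/(q-1)\}$.

- If $q>3/2$, then $r<2$. Alternate the prices $\pm\delta$ at every step. The average closed-loop cost is at least of order $\delta^r$, whereas resting at $0$ costs $\delta^2$.
- If $1<q<3/2$, then $r>2$. Switch between $\pm\delta$ whenever $d\le\delta/2$. Each crossing costs at least a constant times $\delta^{3-r}$, whereas the clairvoyant pays $O(\delta)$.
- If $q=1$, the state does not move when $d$ is small. A constant price then gives unbounded closed-loop cost and bounded clairvoyant cost.

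Thus $3/2$ is the only exponent $q\ge1$ that is competitive here. Tracking the current optimum directly fails as in the first case. The formulation of [1], with its terminal weight $\gamma$, fails as in the third, since it rests whenever $d<\alpha/(2(N+\gamma))$.

**Two inputs without structure.** Let $x^+=u$ on $[0,1]^2$. Take as costs the squares of
$$P_0(x)=x_2,\qquad P_{a,\delta}(x)=x_2\big((x_1-a)^2+\delta^2\big)-\delta^3,$$
with $a\in[0,1]$ and $\delta\in(0,1]$. Assumptions 1–3 hold and $\alpha^\star=0$. Identify $\mathcal Z$ with the square.

A competitive rule must approach the zero set of any task that is repeated forever. Fix $\delta$. Hold $P_0^2$ until the output is within $\delta/10$ of some point $(a,0)$. Then hold $P_{a,\delta}^2$ until the output is within $\delta/10$ of its zero set, and repeat. That set is at distance at least $\delta/2$ from $(a,0)$, so each repetition costs the rule at least $0.3\delta$.

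A comparator can keep $x_1=s$ and stay on the zero sets. It pays $2\delta^3/((s-a)^2+\delta^2)$ per repetition, whose average over $s\in[0,1]$ is at most $2\pi\delta^2$. The ratio is therefore at least $0.3/(2\pi\delta)$, for every $\delta$.

By Corollary 1, no controller with finite preview is competitive at any $\alpha>0$. So case 4 of Assumption 4 does not extend to two dimensions, even for polynomials of degree six.

## 6 Conclusion

For plants satisfying Assumptions 1–3, charging state increments above a critical weight reduces control under arbitrary prices, up to constants, to a problem on the steady pairs. That problem has a competitive solution in four broad cases. For a regular optimum, one is provided by an MPC formulation with a $3/2$-power increment penalty and no terminal constraint. Under further local conditions, the critical weight is the exact boundary among positive weights.

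The results concern deterministic controllers and known time-invariant dynamics. The ratios have not been optimized, and the general rules of Lemma 5 are not claimed to be computationally cheap. The case $\alpha=\alpha^\star$ remains open.
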